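\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EQ}{\mathrm{EQ}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Multi-agent Bayesian Learning with Private Recommendations: The Price of Incentives in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An information system observes the noisy payoffs of a repeatedly played continuous game with an unknown parameter. Wu, Amin and Ozdaglar showed that broadcasting the Bayesian belief can leave play away from the true Nash equilibrium, and left open how to make players willing to explore. We answer this question with private recommendations and no payments, for myopic players who know the prior but do not see the history. We assume that the game is smooth and strongly monotone, that marginal payoffs do not point out of the strategy sets, that the noise has bounded variance and is symmetric or bounded, and that the first strategy profile is uniformly random with probability $\eps>0$. For every prior, including nonparametric ones, we construct recommendations that are exactly incentive compatible from the second step on. Play converges almost surely to the complete information equilibrium, with Bayesian mean squared error $O(\sqrt{\log(k/\eps)/k})$ in step $k$ and a constant that does not depend on the prior. This order is optimal in the worst case whenever $\log(k/\eps)\le k$. A system that dictates strategies has optimal order $1/\sqrt{k}$, so incentives cost a factor of order $\sqrt{\log(k/\eps)}$. If monotonicity is weakened to strong concavity in each player's own strategy, play still approaches the set of true equilibria in probability. Public messages can fail even in a linear Bertrand duopoly.
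\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Bayesian learning, Learning in games, Incentivized exploration, Minimax rates}

\section{Problem Setup}\label{sec:model}

A game with a finite set of players $I$ is played in steps $k=1,2,\dots$. Player $i$ chooses $q_i$ in a convex compact set $Q_i\subset\R^{d_i}$. We write $Q=\prod_iQ_i$ and $d=\sum_id_i$. Payoffs depend on a parameter $s$ that nobody observes. It is drawn once from a prior $\theta^1$ on a standard Borel space $S$, which may be finite, Euclidean, or a space of functions. When the profile $q^k$ is played, player $i$ receives
\[
y_i^k=u_i^s(q^k)+\zeta_i^k .
\]
Given $s$, $q^k$ and the past, the noise vector $\zeta^k$ has mean zero and a law that depends only on $(s,q^k)$. All primitives are measurable. An information system observes $q^k$ and $y^k$. This is the environment of \cite{WAO20}, with a general parameter set. We change what the system tells the players.

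\medskip\noindent\textbf{Initial step.} As in \cite{WAO20}, the first profile $q^1$ is exogenous. We take it to be independent of $s$, with a known law that is at least $\eps$ times the uniform distribution on $Q$, where $\eps\in(0,1]$. For instance, $q^1$ may be the equilibrium under the prior with probability $1-\eps$, and uniform otherwise. No later step contains an exogenous perturbation.

\medskip\noindent\textbf{Recommendations.} A \emph{policy} selects each $q^k$, $k\ge2$, from the earlier strategies and payoffs and from private randomization. Player $i$ is told only $q_i^k$. Players maximize their current expected payoff. They know the model, the prior, the policy and $k$, but they do not observe earlier recommendations, strategies or payoffs. This describes a platform whose users are new in each step, and it is the usual information structure in incentivized exploration \cite{KMP,MSSW}.

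\begin{definition}[Obedience]
A policy is \emph{obedient} if, for every $k\ge2$ and $i\in I$, the recommendation $q_i^k$ maximizes $x\mapsto\E[u_i^s(x,q_{-i}^k)\mid q_i^k]$ over $Q_i$ with probability 1.
\end{definition}

Thus each step is an exact Bayes correlated equilibrium \cite{BM}. Probabilities and expectations include the draw of $s$. We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\E|X|^2)^{1/2}$, and $\Var(X)=\|X-\E X\|^2$. Let $v_i^s(q)=\nabla_{q_i}u_i^s(q)$ be the marginal payoff of player $i$, and let $v^s=(v_i^s)_{i\in I}$. We assume that there is $L\ge1$ such that, for every $s\in S$:

\smallskip
\emph{\textbf{(A1)} Smoothness: $Q$ has diameter at most $L$ and contains a ball of radius $1/L$. Each $u_i^s$ is continuous, $|u_i^s|\le L$, and $v^s$ is $L$-Lipschitz.}

\emph{\textbf{(A2)} Strong monotonicity: $(v^s(q)-v^s(q'))\cdot(q-q')\le-|q-q'|^2$ for all $q,q'\in Q$.}

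\emph{\textbf{(A3)} Constraints do not bind: $v_i^s(q)\cdot\nu\le0$ for all $q\in Q$, $i\in I$, and every outward normal $\nu$ of $Q_i$ at $q_i$.}

\emph{\textbf{(A4)} Noise: given $(s,q^k)$, each $\zeta_i^k$ has variance at most $L^2$. Either all these conditional laws are symmetric, or all are supported in $[-L,L]$.}

\smallskip
The modulus $1$ in \textbf{(A2)} is a choice of payoff units. Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and $L$.

By \textbf{(A2)}, payoffs are strongly concave in the player's own strategy. Consider an average of the functions $u_i^s(\cdot,q_{-i})$ over any distribution of $(s,q_{-i})$. At its maximizer the gradient is an outward normal, so \textbf{(A3)} forces the gradient to vanish. Hence the complete information equilibrium $q^*=q^*(s)$ is the unique zero of $v^s$, and obedience is equivalent to
\begin{equation}\label{eq:ob}
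\E[v_i^s(q^k)\mid q_i^k]=0,\qquad i\in I,\ k\ge2 .
\end{equation}

Condition \eqref{eq:ob} depends only on the joint law of $(s,q^k)$, and it is preserved by mixing such laws. It holds whenever the system sends private messages and recommends a pure Bayesian equilibrium of the resulting game. With finitely many messages such an equilibrium exists by \cite{Rosen}, treating each message of each player as a separate agent.

Under \textbf{(A2)}, following obedient recommendations is also the \emph{only} equilibrium (compare \cite{Ui}). Indeed, if $\tilde q_i$ is an equilibrium response to $q_i^k$ for each $i$, the first-order conditions give $\E[(v^s(q^k)-v^s(\tilde q))\cdot(q^k-\tilde q)]=0$, so $\tilde q=q^k$.

\section{Contributions and Related Literature}

Wu, Amin and Ozdaglar \cite{WAO20,WAO22} study a system that broadcasts its posterior. Play converges to a fixed point at which the belief predicts the observed payoffs correctly, but which need not be an equilibrium of the true game. The same obstacle is well known for a single decision maker \cite{Roth,McL}. With a continuous parameter, even optimal Bayesian behavior can fail to learn almost surely \cite{KKY}. In Sec.~5 of \cite{WAO20} it is noted that players must be given incentives to explore, and the design of a mechanism is left open. The conclusion of that paper asks when exploration can be efficient. We address both questions in the model of Sec.~\ref{sec:model}.

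\textbf{[Convergence]} Under \textbf{(A1)}--\textbf{(A4)}, for every prior and every $\eps>0$, some obedient policy converges to $q^*$ with probability 1, and its mean squared error in step $k$ is at most $C\sqrt{\log(k/\eps)/k}$ (Theorem \ref{thm:main}). We impose no identifiability, genericity, independence or density condition on the prior. The policy depends on the prior, but $C$ does not.

\textbf{[Price of incentives]} In the worst case over priors, no obedient policy has a better order than $\min\{1,\sqrt{\log(k/\eps)/k}\}$ (Theorem \ref{thm:lower}). When strategies can be dictated, the problem is one of stochastic approximation from payoff observations \cite{KW,Shamir,BLM,DFR}, and the optimal order is $k^{-1/2}$. We thus determine the cost of incentives up to constants, in both $k$ and $\eps$. Examples show that none of private messages, $\eps>0$, and \textbf{(A3)} can simply be dropped.

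\textbf{[Concave games]} If \textbf{(A2)} is weakened to strong concavity in each player's own strategy, some obedient policy approaches the set of complete information equilibria in probability (Theorem \ref{thm:concave}). This allows multiple equilibria and cyclic best response dynamics. We give no rate in this case.

\textbf{[Comparison with incentivized exploration]} Exploration through recommendations was introduced in \cite{KMP,CH}. Hiding experiments among informative recommendations is the basic device of \cite{MSS}, and we use it. For finite games with finitely many states, \cite{MSSW} explores all profiles that can be explored, with constants that depend on the prior; some profiles may never be available. For bandits with independent arms, \cite{SS} shows that Thompson sampling is incentive compatible after a warm-up whose length depends on the prior and can be exponential. A different problem, in which a moderator learns a game from the players' reactions to its advice, is studied in \cite{ABWB}.

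The closest idea is due to Schiffer and Sellke \cite{SchS}. For a single agent with a linear reward on the Euclidean ball, and under regularity conditions on the prior, they use the smoothness of the best response to amplify a weak signal geometrically. Our doubling step follows that principle. Their bounds are polynomial in the dimension, which ours are not. Our setting adds three difficulties. Opponents react to whatever one player is told. Payoffs are nonparametric, so data cannot be extrapolated and amplification must be restarted at every scale. Finally, a bound that is uniform over priors must cover nearly degenerate and heavy-tailed beliefs.

Sec.~\ref{sec:main} proves the convergence theorem and Sec.~\ref{sec:lower} the lower bounds. Sec.~\ref{sec:concave} treats concave games.

\section{Learning with Private Recommendations}\label{sec:main}

\begin{theorem}\label{thm:main}
Under \textbf{(A1)}--\textbf{(A4)}, for every prior $\theta^1$ and every $\eps\in(0,1]$, there is an obedient policy such that $q^k\to q^*$ with probability 1 and
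\begin{equation}\label{eq:main}
\E|q^k-q^*|^2\le C\sqrt{\frac{\log(k/\eps)}{k}},\qquad k\ge2 .
\end{equation}
The constant $C$ depends only on $d$ and $L$.
\end{theorem}

A player who knew $s$ could gain at most $|v_i^s(q^k)|^2/2\le L^2|q^k-q^*|^2/2$ by deviating. So the expected sum of these gains over $T$ steps is $O(\sqrt{T\log(T/\eps)})$. If $S$ is finite and $\theta^1$ has full support, as in \cite{WAO20}, convergence holds with probability 1 under each true parameter.

The policy runs in phases. In a phase, the system starts from a very weak estimate of one player's marginal payoff, computed from $(q^1,y^1)$. It privately tells that player a bit correlated with the estimate, which moves her strategy slightly. Half of the bits are in fact unrelated to the estimate, and these give a randomized experiment. The experiment yields an estimate twice as strong, and the process repeats until the belief about $q^*$ can be improved by a constant factor. We carry this out in five lemmas.

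\subsection{From Statistics to Experiments}

In Lemmas \ref{lem:bit}--\ref{lem:phase}, the parameter has an arbitrary distribution $\theta$, and $(q^1,y^1)$ has the conditional law given $s$ specified in Sec.~\ref{sec:model}. A \emph{statistic} is a function of the system's observations and randomization. Let $p$ be the equilibrium of the game with payoffs $\E u_i^s$, and set
\[
G=v^s(p),\qquad X=q^*-p,\qquad Y=q^*-\E q^*,\qquad r=\|X\|,\qquad V=\|Y\|^2 .
\]
Then $\E G=0$, $|G|\le L|X|$ and $G\cdot X\ge|X|^2$. Consequently $r^2\le\E[G\cdot X]=\E[G\cdot Y]\le Lr\sqrt V$, and so
\begin{equation}\label{eq:basic}
\E[G\cdot Y]\ge r^2,\qquad \sqrt V\le r\le L\sqrt V,\qquad r\le L .
\end{equation}

The first lemma describes the equilibrium response to one private bit.

\begin{lemma}\label{lem:bit}
Let $\psi\in[-1,1]$ be a statistic and $\gamma=\E[\psi G_i]$. Suppose that player $i$ is told $+$ or $-$ with probabilities $\pi^\pm=\frac12\pm\frac\psi4$, and the others are told nothing. Let $q^+$ and $q^-$ be the two profiles played in a Bayesian equilibrium; they differ only for player $i$. Put $h=q_i^+-q_i^-$ and $\Delta=u_i^s(q^+)-u_i^s(q^-)$. Then
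\[
|q^\pm-p|\le2|\gamma|,\qquad |h|\le2|\gamma|,\qquad \gamma\cdot h\ge\frac{|\gamma|^2}{5L^2},\qquad |\Delta-G_i\cdot h|\le4L|\gamma|^2 .
\]
\end{lemma}

\begin{proof}
The equilibrium conditions are $\E[\pi^\pm v_i^s(q^\pm)]=0$, and $\sum_\pm\E[\pi^\pm v_j^s(q^\pm)]=0$ for $j\ne i$. They imply $\sum_\pm\E[\pi^\pm v^s(q^\pm)]\cdot(q^\pm-p)=0$. Let $D^2=\sum_\pm|q^\pm-p|^2$. Using $\pi^\pm\ge1/4$, \textbf{(A2)} and $\E G=0$,
\[
\frac{D^2}{4}\le\sum_\pm\E\big[\pi^\pm(G-v^s(q^\pm))\big]\cdot(q^\pm-p)=\sum_\pm\E[\pi^\pm G]\cdot(q^\pm-p)=\frac{\gamma\cdot h}{4}.
\]
Since $|h|\le\sqrt2D$, we get $D\le\sqrt2|\gamma|$, which gives the first two bounds. Next, $\pm\gamma/4=\E[\pi^\pm(G_i-v_i^s(q^\pm))]$ and $\pi^\pm\le3/4$, so $|q^\pm-p|\ge|\gamma|/(3L)$. Thus $\gamma\cdot h\ge D^2\ge2|\gamma|^2/(9L^2)$. The last bound follows by integrating $v_i^s$ along the segment from $q^-$ to $q^+$.
\end{proof}

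The second lemma extracts from the single observation $(q^1,y^1)$ a weak estimate of the marginal payoff at any profile. It is a bounded version of the one-point gradient estimator \cite{FKM}. We write $\clip(x)=\max\{-1,\min\{1,x\}\}$.

\begin{lemma}\label{lem:seed}
For any $\bar q\in Q$, $i\in I$ and $t\in(0,1]$, there are a number $\beta_t\ge c\eps t^{d+3}$ and functions $\psi_w$ of $(q^1,y^1)$, linear in $w\in\R^{d_i}$, such that
\[
|\psi_w|\le|w|,\qquad \big|\E[\psi_w\mid s]-\beta_t\,v_i^s(\bar q)\cdot w\big|\le C\beta_t\,t\,|w| .
\]
This uses only \textbf{(A1)} and the variance bound in \textbf{(A4)}.
\end{lemma}

\begin{proof}
The set $\bar q+t(Q-\bar q)\subseteq Q$ contains a ball $B$ with center $o$ and radius $b=t/L$. All its points are within $Lt$ of $\bar q$. Let $f\in[0,1]$ be the density of $\eps$ times the uniform distribution with respect to the law of $q^1$. Define
\[
\psi_w=f(q^1)\,\one\{q^1\in B\}\,\frac{(q_i^1-o_i)\cdot w}{b}\,\clip(t^2y_i^1).
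\]
Since $|\clip(x)-x|\le x^2$, we have $\E[\clip(t^2y_i^1)\mid s,q^1]=t^2(u_i^s(q^1)+O(t^2))$. For $q\in B$,
\[
u_i^s(q)=u_i^s(o_i,q_{-i})+v_i^s(\bar q)\cdot(q_i-o_i)+O(t^2).
\]
Both error constants depend only on $L$. Now average over the uniform distribution on $B$. The term $u_i^s(o_i,q_{-i})$ contributes nothing, by reflection of $q_i$ through $o_i$. The covariance matrix of $q_i$ is $b^2/(d+2)$ times the identity. The claim follows with $\beta_t=\eps t^2b\,\mathrm{vol}(B)/((d+2)\mathrm{vol}(Q))$.
\end{proof}

To serve as a probability, an estimate of $\Delta$ has to be bounded. Since $\Delta$ may be extremely small, the bias caused by bounding it has to be proportional to $\Delta$. The third lemma ensures this, and controls the bias by an event that the system observes.

\begin{lemma}\label{lem:measure}
Fix profiles $q^\pm$, let $\Delta=u_i^s(q^+)-u_i^s(q^-)$, and let $\alpha>0$ and $N\ge8L\alpha$. From $N$ payoffs at each profile, independent given $s$, one can compute a statistic $\chi\in[-1,1]$ and an event $A$ such that
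\[
\big|\E[\chi\mid s]-\alpha\Delta\big|\le2\alpha|\Delta|\Pr(A\mid s),\qquad \Pr(A)\le8\alpha^2\big(\|\Delta\|^2+2L^2/N\big).
\]
\end{lemma}

\begin{proof}
Pair the payoffs of player $i$ at the two profiles. Let $J_m$ be $\alpha/N$ times the sum of the first $m$ differences. Then $J_m=\alpha\Delta m/N+R_m$, where, given $s$, the sequence $R_m$ is a martingale with $\E[R_N^2\mid s]\le2\alpha^2L^2/N$.

\emph{Symmetric noise.} Take $\chi=\clip(J_N)$ and $A=\{|J_N|>1\}$. We have $\E[\clip(R_N)\mid s]=0$. The difference $\clip(\alpha\Delta+R_N)-\clip(R_N)$ lies between $0$ and $\alpha\Delta$, and it equals $\alpha\Delta$ unless $\alpha|\Delta|+|R_N|>1$. By symmetry of $R_N$, this last event has conditional probability at most $2\Pr(A\mid s)$. The second bound follows from $\Pr(A)\le\E J_N^2$.

\emph{Bounded noise.} The increments of $J_m$ have size at most $4L\alpha/N\le1/2$. Let $A=\{\max_m|J_m|>1/2\}$. Let $\tau$ be the first $m$ with $|J_m|>1/2$, or $N$ if there is none, and take $\chi=J_\tau$. Optional stopping gives $\E[\chi\mid s]=\alpha\Delta\,\E[\tau\mid s]/N$. As $\tau=N$ outside $A$, the first bound holds. The second is Doob's inequality for the submartingale $(\alpha|\Delta|+|R_m|)^2$.
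\end{proof}

\subsection{Amplification}

Assume $V>0$, and fix the constants
\[
M=d(40L^2)^d,\qquad \lambda=\frac1{24M},\qquad \delta=\Big(\frac{\lambda^{d+1}}{7dL}\Big)^2,\qquad \kappa=\frac{\sqrt\delta}{96ML}.
\]
We first select a player and a subspace in which to work. Expand $\E[G\cdot Y]$ in an orthonormal basis made of eigenvectors of the matrices $\E[G_iG_i^\top]$, $i\in I$. By \eqref{eq:basic}, there are a player $i$ and a unit eigenvector $e$ with
\begin{equation}\label{eq:e}
\E[(G_i\cdot e)(Y_i\cdot e)]\ge r^2/d,\qquad\text{and hence}\qquad\|G_i\cdot e\|\ge r/d .
\end{equation}
The $d+1$ intervals $(\lambda a,a)$ with $a=\lambda^jr/d$, $j=0,\dots,d$, are disjoint. One of them contains the square root of no eigenvalue of $\E[G_iG_i^\top]$. Fix that $a$, so that $\lambda^dr/d\le a\le r/d$. Let $W\subseteq\R^{d_i}$ be spanned by the eigenvectors with eigenvalue at least $a^2$, and let $\Pi$ be the orthogonal projection on $W$. Then $e\in W$, and
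\begin{equation}\label{eq:gap}
\|G_i\cdot w\|\ge a|w|\quad(w\in W),\qquad \|G_i\cdot w\|\le\lambda a|w|\quad(w\in W^\perp).
\end{equation}

\begin{definition}[Probe]
A \emph{probe of strength} $\beta>0$ is a family of statistics $(\psi_w)_{w\in W}$, linear in $w$, such that $|\psi_w|\le|w|$ and
\[
\big\|\E[\psi_w\mid s]-\beta\,G_i\cdot w\big\|\le\beta a|w|/2 .
\]
\end{definition}

The next lemma is the main step. Either the strength doubles, or the system finds a rare event that carries more than its share of the uncertainty about $q^*$.

\begin{lemma}\label{lem:double}
Suppose that the system holds a probe of strength $\beta\le\kappa/r$. In at most $CV^{-2}$ obedient steps, with all profiles within distance $r$ of $p$, it can obtain one of the following:
\begin{enumerate}
\item[(a)] a probe of strength $2\beta$;
\item[(b)] an observed event $A$ with $\Pr(A)\le\delta$ and $\E[\one_A|Y|^2]>2\delta V$.
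\end{enumerate}
The number of steps, and which case applies, do not depend on the realized data. Given $s$, the output is independent of all observations made before these steps.
\end{lemma}

\begin{proof}
Set $\rho=\beta a^2/2$, $\alpha=4M/a^2$ and $N=\lceil32\alpha^2L^2/\delta\rceil$. From $\beta\le\kappa/r$ and $\lambda^dr/d\le a\le r\le L$,
\begin{equation}\label{eq:par}
\alpha\rho=2M\beta,\qquad 4L\rho\le\lambda a\le r,\qquad 8L\alpha\le N\le CV^{-2}.
\end{equation}

\emph{Step 1: moving the player in a chosen direction.} Define a linear map $\Gamma:W\to W$ by $\Gamma w=\Pi\,\E[\psi_wG_i]/\beta$. By the probe property and \eqref{eq:gap},
\[
w\cdot\Gamma w\ge\|G_i\cdot w\|^2-\tfrac12a|w|\,\|G_i\cdot w\|\ge\tfrac12\|G_i\cdot w\|^2 .
\]
So $\Gamma$ is invertible. Given a unit vector $\omega\in W$, let $w=\Gamma^{-1}\omega$. Then $\frac12\|G_i\cdot w\|^2\le|w|\le\|G_i\cdot w\|/a$, which gives $\|G_i\cdot w\|\le2/a$ and $|w|\le2/a^2$. The statistic $\psi=(a^2/2)\psi_w$ therefore lies in $[-1,1]$ and has $\|\E[\psi\mid s]\|\le3\rho/a$. For $\gamma=\E[\psi G_i]$, the definition of $\Gamma$ and \eqref{eq:gap} give
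\[
\Pi\gamma=\rho\omega,\qquad|\gamma-\Pi\gamma|\le3\lambda\rho,\qquad\rho\le|\gamma|\le2\rho .
\]
Lemma \ref{lem:bit} now provides nonrandom profiles $q^\pm$ with
\begin{equation}\label{eq:pair}
|q^\pm-p|\le4\rho\le r,\qquad|h|\le4\rho,\qquad|\Delta-G_i\cdot h|\le16L\rho^2,
\end{equation}
and with $\omega\cdot h\ge\rho/(5L^2)-12\lambda\rho\ge\rho/(10L^2)$.

\emph{Step 2: spanning $W$.} Let $m=\dim W$. Apply Step 1 successively to $\omega_1,\dots,\omega_m$, choosing $\omega_l$ orthogonal to $\Pi h_1,\dots,\Pi h_{l-1}$. The vectors $\Pi h_l/\rho$ have length at most $4$, and each is at distance at least $1/(10L^2)$ from the span of its predecessors. Their determinant is thus at least $(10L^2)^{-m}$ in absolute value. By Cramer's rule and Hadamard's inequality, there are linear forms $c_l$ on $W$ with
\begin{equation}\label{eq:span}
w=\sum_{l=1}^mc_l(w)\frac{\Pi h_l}{\rho},\qquad\sum_{l=1}^m|c_l(w)|\le M|w| .
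\end{equation}

\emph{Step 3: the experiments.} For each $l$, use a block of $4N$ steps, in a secret uniformly random order. In $N$ of them recommend $q_l^+$, and in $N$ of them recommend $q_l^-$; call these the test steps. In the other $2N$, recommend $q_l^\pm$ with probability $(1\pm\psi)/2$, where $\psi$ is the statistic that Step 1 associates with $\omega_l$. In any given step of the block, conditionally on $s$ and on the data before the block, the sign is $\pm$ with probability $\frac14+\frac12\cdot\frac{1\pm\psi}2=\pi^\pm$. The step is therefore the equilibrium of Lemma \ref{lem:bit}, and it is obedient.

Apply Lemma \ref{lem:measure} to the test steps alone, obtaining $\chi_l$ and $A_l$. Given $s$, these are independent of all earlier observations. By \eqref{eq:pair} and $|X|\le|Y|+r$,
\begin{equation}\label{eq:Delta}
|\Delta_l|\le4L\rho\,(|Y|+2r).
\end{equation}
Hence $\alpha\|\Delta_l\|\le12L\alpha\rho r\le24ML\kappa=\sqrt\delta/4$. With our choice of $N$, this gives $\Pr(A_l)\le\delta$. If $\E[\one_{A_l}|Y|^2]>2\delta V$ for some $l$, we are in case (b).

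\emph{Step 4: the new probe.} Otherwise, \eqref{eq:Delta} and Jensen's inequality give, for every $l$,
\[
\|\Delta_l\Pr(A_l\mid s)\|\le\|\Delta_l\one_{A_l}\|\le4L\rho\,(\sqrt2+2)\sqrt\delta\,r\le14L\rho\sqrt\delta\,r\le2\lambda a\rho .
\]
Three errors separate $\E[\chi_l\mid s]/\alpha$ from $G_i\cdot\Pi h_l$: the bias in Lemma \ref{lem:measure}, the remainder $\Delta_l-G_i\cdot h_l$, and the term $G_i\cdot(h_l-\Pi h_l)$. Each has $L^2$ norm at most $4\lambda a\rho$, by the last display, by \eqref{eq:par}--\eqref{eq:pair}, and by \eqref{eq:gap}, respectively. Therefore
\[
\Big\|\frac{\E[\chi_l\mid s]}{\alpha\rho}-G_i\cdot\frac{\Pi h_l}{\rho}\Big\|\le12\lambda a=\frac a{2M}.
\]
By \eqref{eq:span} and $\alpha\rho/M=2\beta$, the family $\psi_w'=M^{-1}\sum_lc_l(w)\chi_l$ is a probe of strength $2\beta$.
\end{proof}

Learning whether the event in case (b) occurred need not reduce the expected variance of $q^*$. It does reduce the expected \emph{standard deviation}, so we use that to measure progress.

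\begin{lemma}\label{lem:phase}
If $V>0$, there is a sequence of obedient steps, of nonrandom length at most $CV^{-2}\log(2L^2/(\eps V))$ and with all profiles within distance $r$ of $p$, that produces a bit $Z\in\{0,1\}$ with
\begin{equation}\label{eq:progress}
\E\sqrt{\Var(q^*\mid Z)}\le(1-c_0)\sqrt V .
\end{equation}
Here $c_0>0$ depends only on $d$ and $L$. Given $s$, the bit $Z$ is independent of $(q^1,y^1)$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:seed}, with $\bar q=p$ and $t$ a small constant multiple of $a$, gives a probe. After scaling it down if necessary, its strength $\beta$ satisfies $c\eps(r/L)^{d+4}\le\beta r\le\kappa$. Apply Lemma \ref{lem:double} until case (b) occurs or the strength exceeds $\kappa/r$. This takes at least one round and at most $C\log(2L^2/(\eps V))$ rounds. We compute $Z$ from the output of the last round and a fresh coin, so the independence claim holds.

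Suppose that the strength $\beta$ exceeds $\kappa/r$. Draw $Z=1$ with probability $(1+\psi_e)/2$. By \eqref{eq:e} and $a\le r/d$,
\[
\E[Z\,Y_i\cdot e]\ge\frac\beta2\Big(\frac{r^2}d-\frac{ar}2\Big)\ge\frac{\kappa\sqrt V}{4d}.
\]
So $\E\Var(q^*\mid Z)=V-\|\E[Y\mid Z]\|^2\le(1-\kappa^2/(16d^2))V$, and \eqref{eq:progress} follows from Jensen's inequality.

In case (b), take $Z=\one_A$ and $R=\E[|Y|^2\mid Z]/V$. Then $\E R=1$ and $\E|R-1|\ge\E[Z(R-1)]>\delta$. By the Cauchy--Schwarz inequality,
\[
\delta^2\le\E(\sqrt R-1)^2\;\E(\sqrt R+1)^2\le8\,(1-\E\sqrt R).
\]
Since $\Var(q^*\mid Z)\le RV$, we again obtain \eqref{eq:progress}.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first define an auxiliary sequence of recommendations $\hat q^1,\hat q^2,\dots$, to be used after the initial step. In phase $j=1,2,\dots$, apply Lemma \ref{lem:phase} with $\theta$ equal to the law of $s$ given the earlier bits $Z_1,\dots,Z_{j-1}$, and call the new bit $Z_j$. Write $p_j,r_j,V_j$ for the corresponding quantities. If $V_j=0$, then $q^*=p_j$ almost surely given those bits; we recommend it forever and set all later $V_j$ to zero.

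Given $s$ and the earlier bits, $Z_j$ is independent of $(q^1,y^1)$. By induction, conditioning on the bits leaves the law of $(q^1,y^1)$ given $s$ unchanged. This is why Lemma \ref{lem:phase} applies in every phase, with the same initial observation. The start and end of phase $j$ are determined by $Z_1,\dots,Z_{j-1}$. Each step is obedient conditionally on these bits, and hence is obedient.

\emph{Almost sure convergence.} In phase $j$, every profile is within $r_j+|p_j-q^*|$ of $q^*$. By \eqref{eq:basic} and \eqref{eq:progress}, this bound has expectation at most $2L^2(1-c_0)^{j-1}$. These expectations are summable and each phase is finite, so $\hat q^m\to q^*$ with probability 1.

\emph{Cumulative error.} Given the earlier bits, each step of phase $j$ has mean squared error at most $4r_j^2\le4L^2V_j$. Fix $T\ge2$, and let $\ell=\log(T/\eps)$ and $b=\sqrt{\ell/T}$. Among the first $T$ steps, those in phases with $V_j\le b$ contribute at most $4L^2bT$. A whole phase with $V_j>b$ contributes at most $C\ell/V_j$, by Lemma \ref{lem:phase}.

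For any $x>0$, the expected number of phases with $V_j\in(x,2x]$ is at most $\sqrt2/c_0$. Indeed, by \eqref{eq:progress}, the sum of $\sqrt{V_j}$ from the first such phase onward has conditional expectation at most $\sqrt{2x}/c_0$, and each such phase adds at least $\sqrt x$ to this sum. Taking $x=2^nb$ for $n\ge0$, we obtain
\begin{equation}\label{eq:cum}
\sum_{m=1}^T\E|\hat q^m-q^*|^2\le4L^2bT+\sum_{n\ge0}\frac{C\ell}{2^nb}\le C\sqrt{T\log(T/\eps)} .
\end{equation}

\emph{Error in each step.} Draw $U$ uniformly from $[1/2,1]$, independently of everything else. In step $k\ge2$, recommend $q^k=\hat q^{\lceil U(k-1)\rceil}$. The index increases by $0$ or $1$ in each step. When it does not increase, the system repeats its recommendation and discards the payoffs. This policy is obedient conditionally on $U$, and it converges to $q^*$ almost surely. For each $m$, the probability that $\lceil U(k-1)\rceil=m$ is at most $2/(k-1)$. So \eqref{eq:cum} with $T=k$ gives \eqref{eq:main}.
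\end{proof}

\begin{example}[Cournot competition]
Take the duopoly in Example 1 of \cite{WAO20}, with outputs restricted to $[0,1]$. The price is $s_1-s_2(q_1+q_2)$ plus normal noise, costs are zero, and $s$ is $(2,1)$ or $(4,3)$. The marginal payoff $s_1-2s_2q_i-s_2q_{-i}$ is positive at $q_i=0$ and nonpositive at $q_i=1$, and \textbf{(A1)}--\textbf{(A4)} hold. Under the uniform prior the equilibrium is $(1/2,1/2)$, where both parameters give the same price distribution. This is a fixed point of the broadcast dynamics. From the same prior and any $\eps>0$, the policy of Theorem \ref{thm:main} converges almost surely to the true equilibrium, $(2/3,2/3)$ or $(4/9,4/9)$.
\end{example}

\section{The Price of Incentives}\label{sec:lower}

\subsection{Optimality of the Rate}

The logarithm in \eqref{eq:main} counts the doublings in a phase. The next result shows that it cannot be avoided. An obedient player moves only as far as the system's information justifies, so that information can grow at most geometrically.

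\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1]$ and $T\ge2$, there are a one-player game satisfying \textbf{(A1)}--\textbf{(A4)} with $d=1$ and $L=3$, a two-point prior, and an admissible law of $q^1$, such that every obedient policy has
\[
\E|q^k-q^*|^2\ge\frac13\min\Big\{1,\sqrt{\frac{\log(T/\eps)}T}\Big\},\qquad2\le k\le T .
\]
\end{theorem}

\begin{proof}
Let $\ell=\log(T/\eps)$, and define $r>0$ by $r^4=\min\{1,\ell/(4T)\}$. Take $Q=[-1,1]$, $u^s(q)=sq-q^2/2$, standard normal noise, and $s=\pm r$ with equal probabilities. Then $q^*=s$. Let $q^1$ be uniform with probability $\eps$, and $0$ otherwise.

Let $H_k$ consist of the observations before step $k$ and all of the system's randomization. Let $\mathcal I_k$ be the mutual information between $s$ and $H_k$. Pinsker's inequality gives $\|\E[s\mid H_k]\|^2\le2r^2\mathcal I_k$. For $k\ge2$, obedience says that $q^k=\E[s\mid q^k]$, and $q^k$ is a function of $H_k$. Hence
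\[
\|q^k\|^2\le2r^2\mathcal I_k,\qquad\|q^k-s\|^2=r^2-\|q^k\|^2\ge r^2(1-2\mathcal I_k).
\]
Observing $y^k$ amounts to observing $sq^k$ with standard normal noise, which adds at most $r^2\|q^k\|^2/2$ to the mutual information. So $\mathcal I_2\le\eps r^2/6$ and $\mathcal I_{k+1}\le(1+r^4)\mathcal I_k$. For $k\le T$, using $\eps\le\sqrt\eps$,
\[
\mathcal I_k\le\frac{\eps r^2}6e^{Tr^4}\le\frac1{12}\sqrt{\frac{\eps\ell}T}\,e^{\ell/4}=\frac{\sqrt\ell\,e^{-\ell/4}}{12}\le\frac1{12}.
\]
Thus $\|q^k-s\|^2\ge5r^2/6$, which implies the claim.
\end{proof}

The classical benchmark without incentives is the following. We prove it in Appendix \ref{app} so that the comparison is made within one class of games.

\begin{proposition}[cf.\ \cite{KW,Shamir}]\label{prop:free}
Under \textbf{(A1)}--\textbf{(A4)}, a policy that is not required to be obedient can achieve $\E|q^k-q^*|^2\le Ck^{-1/2}$ for all $k\ge2$. For each $k\ge2$, there is a one-player game with $d=1$, $L=3$ and a two-point prior in which every policy has $\E|q^k-q^*|^2\ge ck^{-1/2}$.
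\end{proposition}

Both lower bounds extend to any players and dimensions when $L\ge3d$, by adding coordinates $x\in[-1,1]$ with the known payoff $-x^2/2$. So for such $d$ and $L$, and for $\log(k/\eps)\le k$, obedience multiplies the optimal worst-case error by a factor of order $\sqrt{\log(k/\eps)}$.

\subsection{Role of the Assumptions}

If $\eps=0$ in the game of Theorem \ref{thm:lower}, with any $r\in(0,1]$, the same recursion gives $\mathcal I_k=0$ and $q^k=0$ for all $k$. So the initial perturbation cannot be removed. The next two examples concern private messages and \textbf{(A3)}.

\begin{example}[Public messages in Bertrand competition]
Two firms choose prices in $[0,1]$. Payoffs are $u_i^s(q)=q_i(1-q_i+s(q_{-i}-q_i))$ plus independent standard normal noise, and $s\in\{0,1\}$ is uniform. Assumptions \textbf{(A1)}--\textbf{(A4)} hold, and $q_i^*=1/(2+s)$. Suppose that in every step $k\ge2$ both firms receive the same message, chosen by an arbitrary rule. In the unique equilibrium both charge $1/(2+\E[s\mid\text{message}])$. At equal prices the payoffs do not depend on $s$, so nothing is learned after step 1. Hence, even with $\eps=1$,
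\[
\E|q^k-q^*|^2\ge\E\Var(q^*\mid q^1,y^1)>0\qquad\text{for all }k\ge2 .
\]
Theorem \ref{thm:main} applies to this game because a private message moves one price at a time.
\end{example}

\begin{example}[A binding constraint]
One player has $Q=[0,1]$ and $u^s(q)=sq-q^2/2$, where $s=1$ with probability $1/10$ and $s=-1$ otherwise. The noise has density $e^{-|x|}/2$. All assumptions except \textbf{(A3)} hold. The first observation multiplies the odds of $s=1$ by at most $e^2<9$, so the posterior mean of $s$ stays negative. The only obedient recommendation is then $0$, which reveals nothing. Thus $q^k=0$ for all $k\ge2$, although $q^*=1$ when $s=1$.
\end{example}

\section{Learning in Concave Games}\label{sec:concave}

We now replace \textbf{(A2)} by a condition on each player separately:

\smallskip
\emph{\textbf{(A2$'$)} $(v_i^s(x,z)-v_i^s(x',z))\cdot(x-x')\le-|x-x'|^2$ for all $s$, $i$, $x,x'\in Q_i$ and $z\in Q_{-i}$.}

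\smallskip\noindent
Obedience is still equivalent to \eqref{eq:ob}. The set $\EQ(s)$ of complete information equilibria is the nonempty set of zeros of $v^s$.

\begin{theorem}\label{thm:concave}
Under \textbf{(A1)}, \textbf{(A2$'$)}, \textbf{(A3)} and \textbf{(A4)}, for every prior and every $\eps\in(0,1]$, there is an obedient policy such that $\mathrm{dist}(q^k,\EQ(s))\to0$ in probability.
\end{theorem}

Lemma \ref{lem:bit} is no longer available, since a weak message may move the equilibrium a long way. Instead we explore everything that can be explored, in the spirit of \cite{MSSW}, and show that this is enough.

Call a profile \emph{testable} if some obedient policy, in some step $k\ge2$, recommends it with a conditional probability given the past that is bounded below by a positive constant. Let $\Lambda$ be the closure of the set of testable profiles. Choose a countable dense set of testable profiles, and a policy for each. Run these policies on disjoint sets of steps, all sharing step 1, and redraw the relevant step of each infinitely often from the same earlier history. Since \eqref{eq:ob} depends only on the law of a single step, this \emph{exploring policy} is obedient. Let $\cH_m$ be generated by its first $m$ steps, and let $\cH=\bigvee_m\cH_m$. By the law of large numbers and continuity, $u^s(q)$ is $\cH$-measurable, up to null sets, for every $q\in\Lambda$.

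For a compact product set $K=\prod_iK_i\subseteq Q$, let $\cF_i$ be the uniform closure of the maps
\[
x\mapsto\sum_{j=1}^n\E[w_j\,v_i^s(x,z_j)],\qquad x\in Q_i,
\]
where $z_j\in K_{-i}$, and the \emph{weights} $w_j\ge0$ are bounded and $\cH$-measurable with $\sum_j\E w_j=1$. The set $\cF_i$ is convex. Each $f\in\cF_i$ is $L$-Lipschitz and satisfies the inequality in \textbf{(A2$'$)}. It has exactly one zero, which depends continuously on $f$.

\begin{lemma}\label{lem:K}
There is a nonempty compact product set $K\subseteq\Lambda$ such that, for every $i$, the zero of every $f\in\cF_i$ lies in $K_i$.
\end{lemma}

\begin{proof}
Define \emph{types} recursively. Each player has a base type. Any other type $\tau$ of player $i$ is a finite list of pairs $(w_j,\tau_{-i}^j)$, where the $w_j$ are weights and each $\tau^j_{-i}$ is a profile of previously defined types of her opponents. For $p\in Q$, let $x_\tau(p)=p_i$ for the base type. For any other type, let $x_\tau(p)$ be the zero of $\sum_j\E[w_jv_i^s(\cdot,x_{\tau_{-i}^j}(p))]$. Each $x_\tau$ is continuous.

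Take a finite family consisting of the base types and types $\tau_1,\dots,\tau_n$, each listed after all types that it mentions. For small $\eta>0$, run $m=\lceil1/\eta\rceil$ steps of the exploring policy. Then privately tell each player a type, according to the following lottery:
\begin{itemize}
\item for each $l$ and each pair $(w_j,\tau_{-i}^j)$ in $\tau_l$, send $(\tau_l,\tau_{-i}^j)$ with probability $\eta^l\,\E[w_j\mid\cH_m]$;
\item send each profile of types from the family with an additional probability $\eta^{n+1}$;
\item otherwise send the base types.
\end{itemize}
Recommend a pure Bayesian equilibrium. By the second item, the strategies of every profile of types form a testable profile.

Let $\eta\to0$ along a sequence on which these equilibria converge, and let $p$ be the limit of the base strategies. Apart from its own list, $\tau_l$ is sent only with probability $O(\eta^{l+1})$. Divide its first-order condition by $\eta^l$, and use $\E[w_j\mid\cH_m]\to w_j$ in $L^1$. By induction on $l$, the strategy of $\tau_l$ converges to $x_{\tau_l}(p)$.

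Thus, for each finite family, the closed set of $p\in Q$ such that all its profiles $(x_{\tau_i}(p))_{i\in I}$ lie in $\Lambda$ is nonempty. A finite union of families is again a family, so by compactness a single $p$ works for all of them. Let $K_i$ be the closure of the set of $x_\tau(p)$ over all types of player $i$. Then $K\subseteq\Lambda$. The claim about zeros follows from the definition of types and continuity.
\end{proof}

Fix this $K$. Let $\bar v^m=\E[v^s\mid\cH_m]$ and $\bar v=\E[v^s\mid\cH]$. These maps are uniformly bounded and $L$-Lipschitz, so $\bar v^m\to\bar v$ uniformly with probability 1. Every point in the support of the law of $\bar v$ is a uniform limit of maps $\E[v^s\mid B]$ with $B\in\cH$, and the same holds for $\bar v^m$. Hence, with probability 1,
\begin{equation}\label{eq:inF}
\bar v_i(\cdot,z)\in\cF_i\quad\text{and}\quad\bar v_i^m(\cdot,z)\in\cF_i\qquad\text{for all }i,\ m\text{ and }z\in K_{-i}.
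\end{equation}

\begin{lemma}\label{lem:true}
With probability 1, every $q\in K$ with $\bar v(q)=0$ belongs to $\EQ(s)$.
\end{lemma}

\begin{proof}
We use two facts. First, fix $q\in K$, and let $w$ be orthogonal to $D_i(q_i)=\{g(q_i):g\in\cF_i\}$. Then $\E[\psi\,v_i^s(q)\cdot w]=0$ for every bounded $\cH$-measurable $\psi$. Take $\psi=\psi_w$ from Lemma \ref{lem:seed} with $\bar q=q$, divide by $\beta_t$, and let $t\to0$. This gives $\|v_i^s(q)\cdot w\|=0$. Therefore
\begin{equation}\label{eq:inspan}
v_i^s(q)\in\mathrm{span}\,D_i(q_i)
\end{equation}
almost surely. For each $q$ this is a closed condition on $v^s$, so it holds on the whole support of the law of $v^s$. Thus, with probability 1, it holds for all $q\in K$ at once.

Second, for $x,x'\in K_i$ and $z\in K_{-i}$, the difference $u_i^s(x,z)-u_i^s(x',z)$ is $\cH$-measurable. Hence
\begin{equation}\label{eq:line}
\int_0^1(v_i^s-\bar v_i)\big(x'+\sigma(x-x'),z\big)\cdot(x-x')\,d\sigma=0 .
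\end{equation}
By continuity, this too holds with probability 1 for all $x,x',z$ at once.

Fix an outcome satisfying \eqref{eq:inF}--\eqref{eq:line}, a point $q\in K$ with $\bar v(q)=0$, and a player $i$. Put $f=\bar v_i(\cdot,q_{-i})$ and $\xi=v_i^s(q)$. The set $D_i(q_i)$ is convex and contains $f(q_i)=0$. By \eqref{eq:inspan}, there are $g,g'\in\cF_i$ and $b>0$ with $g(q_i)-g'(q_i)=b\xi$. Let $x_t$ and $x_t'$ be the zeros of $(1-t)f+tg$ and $(1-t)f+tg'$. They lie in $K_i$ by Lemma \ref{lem:K}, and within $O(t)$ of $q_i$ as $t\to0$. Subtracting their equations gives
\[
f(x_t')-f(x_t)=tb\xi+O(t^2).
\]
The Lipschitz bound yields $|x_t-x_t'|\ge tb|\xi|/L-O(t^2)$, and \textbf{(A2$'$)} yields $(f(x_t')-f(x_t))\cdot(x_t-x_t')\ge|x_t-x_t'|^2$. Together they imply
\[
\xi\cdot(x_t-x_t')\ge tb|\xi|^2/L^2-O(t^2).
\]
But \eqref{eq:line} gives $\xi\cdot(x_t-x_t')=O(t^2)$. Hence $\xi=0$.
\end{proof}

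\begin{proof}[Proof of Theorem \ref{thm:concave}]
The game with payoffs $\E[u_i^s\mid\cH_m]$ and strategy sets $K_i$ is compact and continuous, so it has a mixed equilibrium \cite{Gl}. By \eqref{eq:inF}, each player's expected marginal payoff against the others' mixtures belongs to $\cF_i$. Her unique best response in $Q_i$ therefore lies in $K_i$. So the equilibrium is pure, and it is a zero of $\bar v^m$ in $K$. The set of such zeros is compact and has a closed graph as a function of $\bar v^m$, so it has an $\cH_m$-measurable selection $\bar q^m$. Recommending $\bar q^m$ is obedient. Every limit point of $(\bar q^m)$ is a zero of $\bar v$ in $K$. By Lemma \ref{lem:true}, $\mathrm{dist}(\bar q^m,\EQ(s))\to0$ with probability 1.

In step $k\ge2$, toss an independent coin. With probability $1/k$, advance the exploring policy by one step. Otherwise recommend $\bar q^m$, where $m$ is the number of its steps completed so far, and discard the payoffs. This policy is obedient conditionally on the coins. Since $m\to\infty$ almost surely and $1/k\to0$, the theorem follows.
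\end{proof}

\section{Concluding Remarks}

Under \textbf{(A1)}--\textbf{(A4)}, and when players do not observe the history, one unlikely perturbation of the first profile is enough for an information system to lead them to the true equilibrium. It needs no payments, and from the second step on no player acts against her interest. In the worst case, the loss relative to dictating strategies is a factor of order $\sqrt{\log(k/\eps)}$.

Several questions remain. Our constant grows at least exponentially with the dimension, because of the spectral gap \eqref{eq:gap}, and we make no claim about computational efficiency. We do not know the optimal rate without monotonicity. Finally, a single player who remembers all her strategies and payoffs knows as much as the system, so our approach cannot apply to her. It would be interesting to know what is possible with several long-lived players who each remember only their own experience.

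\appendix
\section{Supplementary Proof}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:free}]
\emph{Upper bound.} Start from any $p_1\in Q$. In round $m$, put $t=m^{-1/4}$ and take a ball of radius $t/L$ inside $p_m+t(Q-p_m)$. Play the $2d$ endpoints of its coordinate diameters. For each coordinate, form the difference quotient of the payoffs of the player who controls it. The resulting vector $g_m$ satisfies $|\E[g_m\mid s,p_m]-v^s(p_m)|\le Ct$ and $\E|g_m|^2\le C/t^2$. Let $p_{m+1}$ be the projection of $p_m+g_m/m$ on $Q$, and let $e_m=\E|p_m-q^*|^2$. By \textbf{(A2)} and $v^s(q^*)=0$,
\[
e_{m+1}\le e_m+\frac2m\big(-e_m+Ct\sqrt{e_m}\big)+\frac C{m^2t^2}\le\Big(1-\frac1m\Big)e_m+Cm^{-3/2}.
\]
Multiplying by $m$ and summing gives $e_{m+1}\le Cm^{-1/2}$. Each round takes $2d$ steps, and its profiles are within $Lt$ of $p_m$. The bound follows.

\emph{Lower bound.} Let $r^4=1/(4k)$ and $Q=[-1,1]$. Take the equally likely payoffs $u^\pm(q)=-q^2\pm r^2\sin(q/r)$, with standard normal noise. Their second derivatives lie in $[-3,-1]$, and \textbf{(A1)}--\textbf{(A4)} hold with $L=3$. Their maximizers are $\pm rx_0$, where $x_0>0$ solves $2x_0=\cos x_0$. Each step adds at most $2r^4$ to the Kullback--Leibler divergence between the two laws of the history. By Pinsker's inequality, the two laws of $q^k$ are within $1/2$ in total variation. So $q^kq^*\le0$ with probability at least $1/4$, and $\E|q^k-q^*|^2\ge r^2x_0^2/4$.
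\end{proof}

\end{document}
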